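\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Fractal Discontinuities of the Value Function for Deterministic Impulse Control with a Convex $C^1$ Target: the Sharp Threshold $LT=\pi/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study deterministic impulse control in $\R^n$, $n\ge2$, with horizon $T$, an $L$-Lipschitz drift, locally H\"older costs, and a coercive impulse cost with a positive fixed part. Impulses lie in a closed convex cone $K$. The terminal state must lie in the closure of a convex $C^1$ domain $D$ with $D-K=\R^n$. Zhou, Feng and Yong proved that the value function is continuous under an intrinsic condition on the costs. Without this condition, we show that the discontinuity set at the initial time can have Hausdorff dimension greater than $n-1$ if and only if $LT>\pi/2$ and $\dim K\le n-2$. For these cones, the infimum of its codimension lies between two exponentially decaying functions of $LT$. With locally Lipschitz costs, the value function is locally of bounded variation in the state when $LT<\pi/2$, and for these cones this can fail whenever $LT>\pi/2$.

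\medskip
\noindent{\bf Keywords:} Impulse control, terminal state constraint, discontinuous value function, Hausdorff dimension, bounded variation.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 49N25, 49N60, 49L20, 28A80.

\section{Introduction}

Dynamic programming for impulse control goes back to Bensoussan--Lions (\cite{BL}), and its viscosity theory in the deterministic case to Barles (\cite{Ba}). Continuity of the value function $V$ is usually obtained by applying one control to two nearby initial states. This argument breaks down if the terminal state has to belong to a target $\bar D$, since the control may be admissible for only one of them. Zhou--Feng--Yong \cite{ZFY} repaired it. For an impulse cone $K$ with $D-K=\R^n$, they proved local H\"older continuity of $V$ under the following \emph{intrinsic condition} on the terminal cost $h$ and the impulse cost $\ell$:
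\begin{equation}\label{intr}
\inf_{\xi\in K,\ x+\xi\in D}\big[h(x+\xi)+\ell(T,x,\xi)\big]<h(x),\qquad x\in\R^n\setminus D.
\end{equation}

Condition \eqref{intr} excludes every problem with $h=0$, so one would like to know how much of the theorem survives without it. In the discontinuous example of \cite{ZFY}, $V$ jumps on the set obtained by transporting $\partial D$ along the drift, and is regular elsewhere. A Lipschitz flow preserves Hausdorff dimension and bounded variation, and an optimal control uses only finitely many impulses. This suggests that $V(t,\cdot)$ should always be continuous off a set of dimension $n-1$.

Results for continuous controls point the same way. Under smoothness and structural assumptions, attainable sets have the interior sphere property or finite perimeter (\cite{CF,CC}), and minimum time and exit time functions are of special bounded variation, with rectifiable singular sets (\cite{CNN,CMN}). An example of a discontinuity caused by state constraints in optimal switching is given in \cite{Kh}. We know of no earlier estimate, from above or below, for the size of the discontinuity set in the problem of \cite{ZFY}.

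The main purpose of this paper is to show that the suggested extension is false, and to determine exactly when it fails for convex $C^1$ targets with $D-K=\R^n$. Let $L$ be the Lipschitz constant of the drift, and let $\Sigma_t$ be the discontinuity set of $V(t,\cdot)$. Under hypotheses (H1)--(H3) below, we prove the following.
\begin{itemize}
\item If $L(T-t)\le\pi/2$, or $\dim K\ge n-1$, or the drift is $C^1$ in the state, then $\dim_H\Sigma_t\le n-1$ (Theorems \ref{sub}, \ref{crit} and \ref{cone}).
\item For every $K$ with $1\le\dim K\le n-2$ and every $LT>\pi/2$, there is a problem with $\dim_H\Sigma_0>n-1$ and $V(0,\cdot)\notin BV_{\rm loc}$ (Theorem \ref{main}). Its target is a half-space, its running cost is bounded and Lipschitz, $h=0$, and $\ell=5+|\xi|$.
\item One always has $n-\dim_H\Sigma_0\ge c_ne^{-2(n+1)LT}$ (Theorem \ref{gen}), while our examples have $n-\dim_H\Sigma_0\le50e^{-LT/13}$. Similar bounds hold for the order of fractional differentiability of $V(0,\cdot)$ in $L^1$.
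\end{itemize}

The mechanism is that an impulse along a ray replaces a set by its shadow. We deform a half-space by a Lipschitz flow until its shadow has a fractal boundary. This requires overhangs, which take time $\pi/(2L)$ to form. The difficulty is to form them at all scales in essentially that same time. Self-similar velocity fields are familiar from the theory of mixing (\cite{ACM}), and bi-Lipschitz surfaces through Cantor sets are constructed in \cite{BV}. Here the Cantor set must also stay on the boundary of the shadow, and the Lipschitz constant must be almost optimal. That shadows can lose regularity is known even for smooth convex bodies (\cite{Ki}). Theorems \ref{gen} and \ref{sub} adapt the standard porosity (see \cite{KR}) and interior cone arguments. Theorems \ref{crit} and \ref{cone} need a different counting argument.

Section 2 formulates the problem. The upper bounds are proved in Section 3, and the flows are constructed in Section 4. Section 5 turns these flows into control problems. Section 6 contains some closing remarks.

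\section{Preliminary Results}

\subsection{Formulation of the problem}

An \emph{impulse control} on $[t,T]$ is a finite, possibly empty, sequence $a=(\tau_k,\xi_k)_{k=1}^N$ with $t\le\tau_1\le\dots\le\tau_N\le T$ and $\xi_k\in K$. The state and the cost are
\begin{align*}
X(s)&=x+\int_t^sf(r,X(r))\,dr+\sum_{\tau_k\le s}\xi_k,\\
J(t,x;a)&=\int_t^Tg(s,X(s))\,ds+h(X(T))+\sum_{k=1}^N\ell(\tau_k,X_k,\xi_k),
\end{align*}
where $X_k$ is the state just before the $k$th impulse. We write $\Phi_a(x)=X(T)$ and call $a$ \emph{admissible} for $x$ if $\Phi_a(x)\in\bar D$. The value function $V(t,x)$ is the infimum of $J(t,x;a)$ over admissible controls. We use the following hypotheses.

\medskip
{\bf(H1)} $n\ge2$, $K\subseteq\R^n$ is a closed convex cone with vertex $0$, $D\ne\R^n$ is a non-empty open convex set with $C^1$ boundary, and $D-K=\R^n$.

\medskip
{\bf(H2)} The map $f:[0,T]\times\R^n\to\R^n$ is continuous, and $|f(t,x)-f(t,x')|\le L|x-x'|$ in the Euclidean norm.

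\medskip
{\bf(H3)} The maps $g,h,\ell$ are continuous and non-negative. For some $\delta\in(0,1]$ they are $\delta$-H\"older in $x$ on bounded sets, uniformly in the other arguments. Also, $\ell(t,x,\xi)\ge\ell_0(1+|\xi|^\beta)$ for some $\ell_0,\beta>0$.

\medskip
Except for the smoothness of $\partial D$, these follow from the assumptions of the continuity theorem in \cite{ZFY}. That paper uses the letter $L$ for several constants, and we reserve it for the one in (H2). We never assume \eqref{intr}.

We denote by $\dim K$ the dimension of the span of $K$, by $B_\rho(x)$ an open ball (with $B_\rho=B_\rho(0)$), and by $\varphi_{s,s'}$ the flow of $f$ from time $s$ to time $s'$. For $0<s<1$, a locally integrable $u$ belongs to $W^{s,1}_{\rm loc}$ if $|u(x)-u(x')|\,|x-x'|^{-n-s}$ is locally integrable on $\R^n\times\R^n$. Recall that $BV_{\rm loc}\subset W^{s,1}_{\rm loc}$.

\subsection{Endpoint maps and discontinuity points}

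Until the end of Section 3, (H1)--(H3) hold, and $t<T$ is fixed and omitted from $V$ and $J$. Put
$$\lambda=L(T-t),\qquad\Lambda=e^\lambda.$$

\begin{lemma}\label{basic}
{\rm(i)} Each $\Phi_a$ is a $\Lambda$-bi-Lipschitz homeomorphism of $\R^n$, and
\begin{equation}\label{angle}
\angle\big(\Phi_a(x')-\Phi_a(x),\,x'-x\big)\le\lambda,\qquad x\ne x'.
\end{equation}
{\rm(ii)} $V$ is locally bounded and lower semicontinuous. For each $R$ there is a compact set $\cA$ of controls containing an optimal control for every $x\in\bar B_R$, and
\begin{equation}\label{hold}
|J(x;a)-J(x';a)|\le C|x-x'|^\delta,\qquad a\in\cA,\quad x,x'\in\bar B_{R+1}.
\end{equation}
\end{lemma}

\begin{proof}
(i) $\Phi_a$ is a composition of flow maps and translations. The difference $w$ of two trajectories with the same control has no jumps and satisfies $|\dot w|\le L|w|$. Hence both $\log|w|$ and $w/|w|$ move with speed at most $L$.

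(ii) Since $D-K=\R^n$, any initial state can be brought into the open set $D$ by one impulse at time $T$. The same control works for nearby states, so $V$ is locally bounded. By (H3), a bound on the cost bounds $N$ and all $|\xi_k|$. For fixed $N$, both $J$ and $\Phi$ are continuous in $(x,a)$. As $\bar D$ is closed, compactness gives existence and lower semicontinuity. Finally, \eqref{hold} follows from (H3) and the estimate of $|w|$ in (i).
\end{proof}

For a unit vector $\nu$, let $\Gamma(\nu,\theta,\rho)=\{w:0<|w|<\rho,\ \angle(w,\nu)<\theta\}$. Since $\partial D$ is $C^1$, for any $\theta<\pi/2$ the compact set $\bar D\cap\{\Phi_a(x):a\in\cA,\ x\in\bar B_R\}$ is covered by finitely many open sets $U_i$ such that
\begin{equation}\label{int}
y+\Gamma(\nu_i,\theta,\rho_0)\subset D,\qquad y\in U_i\cap\bar D,
\end{equation}
for some unit vectors $\nu_i$ and some $\rho_0>0$.

By lower semicontinuity, $\Sigma_t$ is a countable union of sets
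\begin{equation}\label{E}
E=\Big\{x\in B_R:\ V(x)\le q,\ \limsup_{x'\to x}V(x')>q'\Big\},\qquad q<q'.
\end{equation}
It therefore suffices to estimate such a set. We will use repeatedly that \emph{$E$ misses every open set on which $V\le q'$.}

\section{Upper Bounds for the Discontinuity Set}

\subsection{A general bound}

\begin{theorem}\label{gen}
Let {\rm(H1)--(H3)} hold, and let $\sigma=(14\sqrt n\,e^{2\lambda})^{-n-1}$. Then $\dim_H\Sigma_t\le n-\sigma$, and $V(t,\cdot)\in W^{s,1}_{\rm loc}$ for $0<s<\min\{\sigma,\delta\}$.
\end{theorem}

\begin{proof}
Let $a\in\cA$ be optimal for $x\in\bar B_R$, and let $\rho$ be small. The cone $\Gamma(\nu,\pi/6,\rho/\Lambda)$ contains a ball of radius $\rho/(4\Lambda)$. Pulling \eqref{int} back by $\Phi_a$, we find in $B_\rho(x)$ an open ball of radius $\rho/(4\Lambda^2)$ on which $a$ is admissible. On this ball $V\le V(x)+C\rho^\delta$.

Let $m$ be the least odd integer greater than $12\sqrt n\Lambda^2$. Then $m\le14\sqrt n\Lambda^2$, so $\sigma\log m\le m^{-n}$ and
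$$m^n-1\le m^{n-\sigma}.$$
Divide a closed cube $Q$ of small side $l$ into $m^n$ equal closed subcubes, and let $Q_c$ be the central one. Taking $\rho=l/3$, we obtain for each $x\in Q_c\cap\bar B_R$ a subcube $Q'$ near which $V\le V(x)+Cl^\delta$.

If $l$ is small, it follows that either $Q_c$ or some $Q'$ misses the set \eqref{E}. Iteration gives $\dim_HE\le n-\sigma$.

Next let $Q\subset B_R$, and let $x$ minimize $V$ on $Q_c$. If $Q'=Q_c$, then $\osc_{Q_c}V\le Cl^\delta$. Otherwise $\osc_{Q_c}V+\osc_{Q'}V\le\osc_QV+Cl^\delta$. In both cases the oscillations over all subcubes sum to at most $(m^n-1)\osc_QV+Cl^\delta$. The average $\omega_k$ of the oscillations over the cubes of generation $k$ thus satisfies
$$\omega_{k+1}\le m^{-\sigma}\omega_k+Cm^{-k\delta}.$$
For $s<s'<\min\{\sigma,\delta\}$ this gives $\omega_k\le Cm^{-ks'}$. Hence there are functions $V_k$, constant on the cubes of generation $k$, with $\|V-V_k\|_{L^1(Q)}\le Cm^{-ks'}$. The indicator of a cube of side $l$ has $W^{s,1}$ seminorm $Cl^{n-s}$. So the seminorm of $V_{k+1}-V_k$ is at most $Cm^{k(s-s')}$, which is summable.
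\end{proof}

\subsection{Short horizons and smooth drifts}

\begin{theorem}\label{sub}
Let {\rm(H1)--(H3)} hold. Suppose that $\lambda<\pi/2$, or that $f_x$ exists and is continuous. Then $\Sigma_t$ is covered by countably many Lipschitz graphs over hyperplanes. If also $\delta=1$, then $V(t,\cdot)\in BV_{\rm loc}$.
\end{theorem}

\begin{proof}
Fix $x_0\in B_R$ and $a_0\in\cA$. We claim that there is an open circular cone $\Gamma$ such that, for $a$ near $a_0$ and $x,x'$ near $x_0$,
$$\Phi_a(x)\in\bar D,\quad x'-x\in\Gamma\quad\Longrightarrow\quad\Phi_a(x')\in\bar D.$$
This is vacuous if $\Phi_{a_0}(x_0)\notin\bar D$. Otherwise apply \eqref{int} at this point, with axis $\nu$. If $\lambda<\pi/2$, take $\theta\in(\lambda,\pi/2)$. By \eqref{angle}, the cone with axis $\nu$ and half-angle $\theta-\lambda$ will do. If $f_x$ is continuous, then $D_x\Phi_a(x)$ is invertible and continuous in $(x,a)$, and we take a narrow cone around $D_x\Phi_{a_0}(x_0)^{-1}\nu$.

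Cover $\cA$ by finitely many compact neighborhoods $\cA_i$ of this kind, with cones $\Gamma_i$ and a common ball $B$ around $x_0$. Let $V_i$ be the value function with controls restricted to $\cA_i$, truncated from above at $\sup_BV$. Then $V_i$ is bounded and lower semicontinuous, $V=\min_iV_i$ on $B$, and
$$V_i(x')\le V_i(x)+C|x'-x|^\delta,\qquad x,x'\in B,\quad x'-x\in\Gamma_i.$$
Consequently, the difference of two sufficiently close points of $E\cap B\cap\{V_i\le q\}$ never belongs to $\pm\Gamma_i$. This set therefore lies locally in a Lipschitz graph.

If $\delta=1$, then $C-\partial_eV_i$ is a non-negative distribution for every unit vector $e\in\Gamma_i$. These vectors span $\R^n$. Hence each $V_i$, and so $V$, belongs to $BV_{\rm loc}(B)$.
\end{proof}

\subsection{The critical horizon and large cones}

At $\lambda=\pi/2$ the cones in the last proof degenerate. We replace them by long half-cylinders. Write points of $\R^n$ as $(v,u)\in\R^{n-1}\times\R$, and call $u$ the height. For a unit vector $\zeta\in\R^{n-1}$ and parameters $m,A,A'$, put
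$$W_\zeta=\{(v,u):\ |v|\le\sqrt n,\ \ v\cdot\zeta\ge1/m,\ \ A\le u\le A'\}.$$

\begin{lemma}\label{half}
For every $\e>0$ there is an integer $m\ge2$ such that for every $A\ge1$ there is $A'>A$ with the following property. Let $F\subset\R^n$ be bounded and $l_0>0$. Suppose that for each $p\in F$ and $0<l\le l_0$ there is $\zeta$ with $F\cap(p+lW_\zeta)=\varnothing$. Then $\dim_HF\le n-1+\e$.
\end{lemma}

\begin{proof}
We take $A'=m^k>A$, with $m$ and $k$ chosen below. Consider the part of $F$ in a cube of side at most $l_0$, and rescale this cube to unit size. Let $N_j$ be the number of its half-open grid cubes of side $m^{-j}$ that meet $F$.

Fix $j<k$ and $l=m^{-j}$. Divide the unit cube into $m^{(j+1)(n-1)}$ vertical columns of width $l/m$. The \emph{top} of a column meeting $F$ is the supremum of the heights of $F$ in it. Call a grid cube $Q$ of side $l$ \emph{exceptional} if some column through $Q$ has its top within $(A+1)l$ of the height of the bottom of $Q$. Each column makes at most $2A+3$ cubes exceptional.

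Suppose $Q$ is not exceptional. Let $p=(v,u)$ and $p'=(v',u')$ belong to $F\cap Q$, and let $\zeta$ correspond to $(p,l)$. The column of $p'$ contains a point $(v'',u'')\in F$ with
$$Al\le u''-u\le1\le A'l,\qquad|v''-v|\le\sqrt n\,l.$$
The hypothesis gives $(v''-v)\cdot\zeta<l/m$, and hence $(v'-v)\cdot\zeta\le(1+\sqrt n)l/m$.

Let $G\subset\R^{n-1}$ be the closed convex hull of the projection of $F\cap Q$. Since $p'$ was arbitrary, $v$ is within $(1+\sqrt n)l/m$ of $\partial G$. By convexity, this neighborhood of $\partial G$ meets the bases of at most $C_nm^{n-2}$ columns, where $C_n\ge2$ depends only on $n$. So $F$ meets at most $C_nm^{n-1}$ subcubes of $Q$. Therefore
$$N_{j+1}\le C_nm^{n-1}N_j+(2A+3)m^n\,m^{(j+1)(n-1)},$$
which yields $N_k\le C_n^k\big[1+(2A+3)m^n\big]m^{k(n-1)}$.

Choose $m$ with $m^{\e/2}\ge C_n$, and then $k$ so large that the bracket is at most $m^{k\e/2}$. Then $N_k\le m^{k(n-1+\e)}$. This holds for every small cube, and iteration proves the lemma.
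\end{proof}

\begin{theorem}\label{crit}
Let {\rm(H1)--(H3)} hold and $\lambda\le\pi/2$. Then $\dim_H\Sigma_t\le n-1$.
\end{theorem}

\begin{proof}
Given $\e$, take $m$ from Lemma \ref{half}, set $A=2\Lambda m(\Lambda n+1)$, and take the corresponding $A'$. Apply \eqref{int} with
$$0<\cos\theta<\big[A\Lambda(A'+\sqrt n)\big]^{-1}.$$
Split $E$ into finitely many parts according to the set $U_i$ containing an optimal terminal state. Consider one part, and rotate coordinates so that $\nu_i=e_n$.

Let $x$ belong to this part, with optimal control $a$, and put
$$\phi(w)=\frac{\Phi_a(x+lw)-\Phi_a(x)}l=\big(\phi'(w),\phi_n(w)\big)\in\R^{n-1}\times\R.$$
This map is $\Lambda$-bi-Lipschitz and fixes $0$. By \eqref{angle} it is \emph{monotone}:
$$\langle\phi(w)-\phi(\tilde w),w-\tilde w\rangle\ge0.$$
In particular, $\phi_n(v,u)$ is non-decreasing in $u$. Write $\phi(0,A)=(b,c)$. Then $c\ge0$ and $|b|+c\ge A/\Lambda$.

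If $c\ge A/(2\Lambda)$, then $\phi_n(v,A)\ge c-\Lambda\sqrt n\ge1$ for $|v|\le\sqrt n$, and we choose any $\zeta$. Otherwise $|b|\ge A/(2\Lambda)$, and we choose $\zeta=-b/|b|$. For $(v,A)\in W_\zeta$, monotonicity between $0$ and $(v,A)$ gives
$$A\phi_n(v,A)\ge-\phi'(v,A)\cdot v\ge-b\cdot v-\Lambda n\ge|b|/m-\Lambda n\ge1.$$

In both cases $\phi_n\ge1/A$ on all of $W_\zeta$, while $|\phi|\le\Lambda(A'+\sqrt n)$ there. By the choice of $\theta$, we have $\Phi_a(x+lW_\zeta)\subset D$ for small $l$, uniformly in $x$. By \eqref{hold}, $V\le q'$ near $x+lW_\zeta$ for small $l$, so this set misses $E$. Lemma \ref{half} gives $\dim_HE\le n-1+\e$.
\end{proof}

The same lemma handles large cones on any horizon.

\begin{theorem}\label{cone}
Let {\rm(H1)--(H3)} hold and $\dim K\ge n-1$. Then $\dim_H\Sigma_t\le n-1$.
\end{theorem}

\begin{proof}
Write $w=(w_1,w'',w_n)$ with $w''\in\R^{n-2}$. After a linear change of coordinates, which only changes $L$ and the other constants, we may assume
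\begin{equation}\label{K0}
-K\supset\{w:\ w_1=0,\ |w''|\le w_n\}.
\end{equation}
Given $\e$, take $m$ and $A'$ from Lemma \ref{half} with $A=1+12\Lambda^2(\sqrt n+1)$. Choose an optimal control in $\cA$ for each $x\in E$. If it has no impulse, then $\varphi_{t,T}(x)\in\partial D$, since otherwise $V\le q'$ near $x$. These points form a set of dimension at most $n-1$.

For any other $x\in E$, let $\tau$ be the first impulse time and $y$ the terminal state. Put $x_\tau=\varphi_{t,\tau}(x)$ and write $\Phi_a=\Phi'\circ\varphi_{t,\tau}$. For small $l$ put $\rho=4\Lambda^2(\sqrt n+1)l$. With $\nu$ given by \eqref{int}, let
$$G=(\Phi')^{-1}\big(y+\Gamma(\nu,\pi/6,\rho/\Lambda)\big)-x_\tau.$$
This is a connected subset of $B_\rho$. It has $0$ in its closure and contains a ball of radius $(\sqrt n+1)l$. Its projection on the first axis therefore contains one of the intervals $\pm(0,(\sqrt n+1)l)$. Choose $\zeta=\pm e_1$ accordingly, and let $\Omega$ be the open $l/m$-neighborhood of $lW_\zeta$.

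For $w\in\Omega$ there is $w^*\in G$ with $w^*_1=w_1$. Since $|w''|\le\rho$ and $w_n>3\rho$, \eqref{K0} shows that $w^*-w\in K$. Adding this vector to the first impulse gives a control admissible for $\varphi_{\tau,t}(x_\tau+w)$. The initial state and the control have changed by $O(l)$. By uniform continuity of $J$ on compact sets, the new cost is at most $q'$ for $l\le l_0$, with $l_0$ independent of $x$. Thus
\begin{equation}\label{miss}
\varphi_{t,\tau}(E)\cap(x_\tau+\Omega)=\varnothing.
\end{equation}

Split these points into finitely many classes $E'$, each with a time $\tau_0$ such that $(e^{L|\tau-\tau_0|}-1)(A'+\sqrt n)<1/m$ throughout the class. The map $\varphi_{\tau_0,\tau}-\mathrm{id}$ has Lipschitz constant at most $e^{L|\tau-\tau_0|}-1$. So $\varphi_{\tau_0,\tau}$ sends $\varphi_{t,\tau_0}(x)+lW_\zeta$ into $x_\tau+\Omega$. By \eqref{miss}, Lemma \ref{half} applies to $\varphi_{t,\tau_0}(E')$. As the flow is bi-Lipschitz, $\dim_HE\le n-1+\e$.
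\end{proof}

\section{Shadows of Lipschitz Flows}

In this section we work in $\R^3$, with $H=\{x_2\le0\}$ and $\Pi(x)=(x_1,x_2)$.

A \emph{stage} is a continuous vector field $b:[0,S]\times\R^3\to\R^3$ which has zero third component and is $L'$-Lipschitz in $x$. Its \emph{length} is $L'S$. A homeomorphism has \emph{length at most $\lambda$} if it is the composition of the flow maps of finitely many stages with total length at most $\lambda$. This property is preserved by inversion, and by conjugation with translations and dilations.

\subsection{A self-similar substitution}

A region that moves by translation makes no use of the Lipschitz constant. A small copy of the whole motion can therefore take place inside it at the same time.

\begin{definition}
Let $\cQ$ be a closed axis-parallel cube whose interior meets $\partial H$. Let $b$ consist of finitely many stages, run successively on $[0,S]$ and vanishing outside the interior of $\cQ$, and let $\psi$ be the resulting flow map. We call $b$ a \emph{template} with $M\ge2$ cubes and ratio $r\in(0,1)$ if there are continuous, piecewise $C^1$ paths $c_1,\dots,c_M$ for which the maps $S_i^s(x)=rx+c_i(s)$ satisfy the following.

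(T1) The cubes $S_i^s\cQ$ are disjoint subsets of $\cQ$, and $b(s,\cdot)=\dot c_i(s)$ on $S_i^s\cQ$. Moreover $S_i^0H=H$.

(T2) The final squares $\Pi S_i^S\cQ$ are disjoint, and $\Pi\psi(H)$ misses each of their \emph{exposed parts} $\Pi S_i^S(\cQ\setminus H)$.
\end{definition}

The cubes move with the flow, so the disjointness and inclusion in (T1) need only be checked at $s=0$. Let $Q=\Pi\cQ$, and define planar homotheties $\sigma_i$ by $\sigma_i\Pi=\Pi S_i^S$.

\begin{lemma}\label{subst}
For every template there is a field $\hat b$, made of stages on the same time intervals, with the following properties.

{\rm(i)} For each $s$ and each norm on $\R^3$, the Lipschitz constant of $\hat b(s,\cdot)$ is at most that of $b(s,\cdot)$.

{\rm(ii)} If $\Psi$ is the flow map of $\hat b$, then the subsets
$$P=\Pi\Psi(H\cap\cQ),\qquad O=Q\setminus\Pi\Psi(H)$$
of $Q$ have non-empty interiors, and $\sigma_iP\subset P$, $\sigma_iO\subset O$ for all $i$.
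\end{lemma}

\begin{proof}
Put $b_0=0$ and
\begin{equation}\label{rec}
b_{k+1}(s,x)=b(s,x)+r\sum_{i=1}^Mb_k\big(s,(S_i^s)^{-1}x\big).
\end{equation}
Each $b_k$ is continuous during each stage, has zero third component, and vanishes outside the interior of $\cQ$. On $S_i^s\cQ$, the field $b_{k+1}$ is a constant plus a rescaled copy of $b_k$. Outside the interiors of these cubes it equals $b$. Cutting a segment into finitely many pieces of these two kinds, we obtain (i) for $b_k$ by induction. Since $\sup|b_{k+1}-b_k|\le r^k\sup|b|$, the $b_k$ converge uniformly to a fixed point $\hat b$ of \eqref{rec}, which satisfies (i).

If $x(s)$ is a trajectory of $\hat b$ in $\cQ$, then so is $S_i^sx(s)$, by \eqref{rec} and (T1). Hence $\Psi S_i^0=S_i^S\Psi$ on $\cQ$. A trajectory of $b$ starting outside the small cubes never meets them, so $\Psi=\psi$ off $\bigcup_iS_i^0\cQ$. Since $S_i^0H=H$, we get
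\begin{equation}\label{shadow}
\sigma_iP\subset P,\qquad\Pi\Psi(H)\subset\Pi\psi(H)\cup\bigcup_j\sigma_jP.
\end{equation}

Let $p\in O$. Then $p_2>0$, because $\Psi$ fixes $H\setminus\cQ$, whose projection is $\{x_2\le0\}$. Thus $\sigma_ip$ lies in an exposed part. By (T2), it belongs neither to $\Pi\psi(H)$ nor to $\sigma_jP$ for $j\ne i$. It does not belong to $\sigma_iP$ either, as $p\notin P$. Now \eqref{shadow} gives $\sigma_ip\in O$.

Finally, the compact set $\Psi(H\cap\cQ)$ has interior points, so $P$ does too. It misses the top face of $\cQ$, which $\Psi$ fixes. Hence $O$ contains a strip along the top edge of $Q$.
\end{proof}

The squares $\sigma_iQ$ are disjoint. By \cite{Hu}, the unique non-empty compact set $F$ with $F=\bigcup_i\sigma_iF$ has Hausdorff dimension
$$d=\frac{\log M}{\log(1/r)}.$$
Every non-empty compact set that all $\sigma_i$ map into itself contains $F$. Therefore
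\begin{equation}\label{F}
F\subset P\cap\bar O.
\end{equation}

\subsection{Two templates}

The first template makes a mushroom-shaped shadow. The top of the cap and the floor around the stem together are longer than the original floor. We write $[z]_\alpha^{\alpha'}$ for the truncation of $z$ to $[\alpha,\alpha']$.

\begin{proposition}\label{T1}
For every $\e\in(0,1)$ there is a template with $d>1$ for which $\Psi$ has length at most $\pi/2+11\e$.
\end{proposition}

\begin{proof}
Put
$$A=4/\e,\quad\theta=\arctan A,\quad R=2A,\quad l=\e^2/8,\quad\cQ=[-7R,7R]^3,\quad r=l/(14R).$$

\emph{Step 1. Folding.} Let $e(s)=(\cos s,-\sin s,0)$. For $s\in[0,\theta]$ and $x_1\ge0$, define
$$v(s,x)=\big[(x_1-A)\cos s-\max\{x_2,-1\}\sin s\big]_0^1\,\dot e(s).$$
As $\tan s\le A$, this field vanishes on $\{x_1=0\}$. Extend it by reflection in that plane. Then $v$ is $1$-Lipschitz, $|v|\le1$, $v_2\le0$, and
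\begin{equation}\label{rest}
v(s,x)=0\quad\text{if }\ |x_1|+A|x_2|\le A.
\end{equation}
The points of $\partial H$ with $0\le x_1\le A$ are at rest. Substitution shows that those with $x_1\ge A$ move along the curves
$$(A,0,x_3)+\rho e(s)\quad(0\le\rho\le1),\qquad(A+\rho,0,x_3)+e(s)\quad(\rho\ge0).$$
The flow map at time $\theta$ is a homeomorphism with bounded displacement, so it sends $H$ onto
$$Z=\big\{x_2\le-\min\{A(|x_1|-A)_+,\ \sin\theta\}\big\}.$$

\emph{Step 2. The field.} Let $\chi_j(x)=[j+1-|x|/R]_0^1$. This function equals $1$ on $B_{jR}$ and vanishes outside $B_{(j+1)R}$. We run the following three stages:
$$\begin{array}{l|c|c}
\text{field}&\text{duration}&\text{Lipschitz constant}\\ \hline
\chi_4\,v&\theta&1+1/R\\
\chi_2\,e_2&1/2&1/R\\
\chi_2\,[x_3]_{-1}^1\,[8x_2-1]_0^1\,e_1&\e&10
\end{array}$$
Their total length is less than $\pi/2+11\e$. By Lemma \ref{subst}(i), the same bound will hold for $\Psi$.

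After the first stage the image of $H$ lies in $H$. Its part in $B_{3R}$ lies in $Z$, since trajectories ending in $B_{3R}$ stay in $B_{4R}$. After the second stage the image therefore lies in $H\cup(Z+e_2/2)$. The third stage preserves $x_2$ and fixes $\{x_2\le1/8\}$. Since $\sin\theta>1/2$, we conclude that
\begin{equation}\label{mush}
\psi(H)\subset\{x_2\le1/2\},\qquad\psi(H)\cap\{0<x_2\le1/8\}\subset\{|x_1|\le A+\e/8\}.
\end{equation}

\emph{Step 3. The cubes.} In the plane $\partial H$ consider the four open segments
$$\{-\e<\pm x_1<A-\e/4,\ x_3=\pm2\},\qquad\{A+\e/4<\pm x_1<7R,\ x_3=6R\},$$
where the two signs in the first set agree. Their total length is $14R+\e$. On each segment center as many disjoint closed axis-parallel cubes of side $l$ as possible, keeping their $x_1$-ranges inside that of the segment. Their total number satisfies
$$Ml\ge14R+\e-4l>14R.$$
Thus $Mr>1$, which means $d>1$.

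The cubes on the first two segments are at rest during the first stage, by \eqref{rest} and $Al/2=\e/4$. They are then translated by $e_2/2$ and by $\pm\e e_1$. Their final squares are centered at height $1/2$ and lie in $\{\pm x_1>0\}$, respectively. Their exposed parts lie in $\{x_2>1/2\}$.

The other cubes lie outside $B_{5R}$ and never move. Their exposed parts lie in $\{0<x_2\le l/2,\ |x_1|>A+\e/4\}$. So (T1) holds, all the final squares are disjoint, and \eqref{mush} gives (T2).
\end{proof}

The second template almost fills $Q$ with four squares. Two of them are lifted, and the material under them is squeezed into the gap between the other two.

\begin{proposition}\label{T2}
For every $\e\in(0,1/16)$ there is a template with $d\ge2-50\e$ for which $\Psi$ has length at most $12\log(1/\e)$.
\end{proposition}

\begin{proof}
We translate coordinates, so that in this proof $H=\{x_2\le\e\}$ and $\cQ=[0,1]^3$. Put
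$$r=\tfrac12-4\e,\quad c_0=(1-r)\e,\quad I_1=[2\e,\tfrac12-2\e],\quad I_2=[\tfrac12+2\e,1-2\e].$$
The four initial cubes are $I_j\times[c_0,c_0+r]\times I_k$, $j,k\in\{1,2\}$. As $c_0+r\e=\e$, the corresponding homotheties preserve $H$. For a planar rectangle $G$, let $\chi_G=(1-\dist(\cdot,G)/\e)_+$.

\emph{Step 1. Lifting.} Solve $\dot c=\min\{c,1-r-c\}$, $c(0)=c_0$, until $c=c_0+1/2$. On this range $c\ge\e/2$ and $1-r-c\ge3\e$. Hence the time needed is at most
$$\int_{c_0}^{c_0+1/2}\Big(\frac1c+\frac1{1-r-c}\Big)dc\le\log\frac2\e+\log\frac1{3\e}\le2\log\frac1\e.$$
During this time use the field
$$\chi_{G_1}(x_1,x_3)\,\big(\min\{x_2,1-x_2,\dot c(s)\}\big)_+\,e_2,\qquad G_1=[2\e,1-2\e]\times I_2.$$
It translates the cubes with $k=2$ by $e_2/2$ and leaves the other two at rest. No point rises by more than $1/2$. Every point that moves has $x_1\in[\e,1-\e]$ and $x_3\in[\frac12+\e,1-\e]$.

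\emph{Step 2. Squeezing.} For time $2\log(1/\e)$ use the field
$$\chi_{G_2}(x_2,x_3)\,\frac{\sin(2\pi[x_1]_0^1)}{2\pi}\,e_1,\qquad G_2=[\e,\tfrac12-\e]\times[\tfrac12+\e,1-\e].$$
It vanishes on all four cubes. If $(x_2,x_3)\in G_2$ and $0<x_1<1$, then $\frac d{ds}\cot(\pi x_1)=-\cot(\pi x_1)$ along the flow. Such a point starting with $x_1\in[\e,1-\e]$ ends with
$$\pi|x_1-\tfrac12|\le|\cot(\pi x_1)|\le\e^2\cot(\pi\e)\le\e/\pi.$$
Therefore
$$\psi(H)\subset\{x_2\le\tfrac12+\e\},\qquad\psi(H)\cap\{\e<x_2\le\tfrac12-\e\}\subset\{|x_1-\tfrac12|<\e\}.$$
The four final squares are disjoint. The exposed parts of the upper two lie in $\{x_2>\frac12+\e\}$, and those of the lower two in $(I_1\cup I_2)\times(\e,\frac12-3\e]$. Thus we have a template, and
$$2-d=\frac{-2\log(1-8\e)}{\log(1/r)}\le\frac{32\e}{\log2}\le50\e.$$

\emph{Step 3. The length.} Let $A_1=\mathrm{diag}(1,\e,1)$ and $A_2=\mathrm{diag}(\e,1,1)$. The field of Step $j$ has a single non-zero component. This component is $1$-Lipschitz in its own coordinate and $1/\e$-Lipschitz in the other two. So the field is $2$-Lipschitz for the norm $|A_jx|$. By Lemma \ref{subst}(i), so is the $j$th stage of $\hat b$.

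If $\Psi_j$ is the flow map of that stage, then $A_j\Psi_jA_j^{-1}$ has length at most $4\log(1/\e)$. Each of $A_j^{\pm1}$ has length at most $\log(1/\e)$. Hence $\Psi_j$ has length at most $6\log(1/\e)$, and $\Psi=\Psi_2\Psi_1$ has length at most $12\log(1/\e)$.
\end{proof}

\section{An Impulse Control Problem with Fractal Discontinuities}

We now come to the main result.

\begin{theorem}\label{main}
Let $K\subset\R^n$ be a closed convex cone with $1\le\dim K\le n-2$, and let $LT>\pi/2$. There are an open half-space $D$, a drift $f$ and a bounded Lipschitz running cost $g$ such that, with $h=0$ and $\ell=5+|\xi|$, hypotheses {\rm(H1)--(H3)} hold and the following is true. For some $\gamma\in(0,1)$ with $\gamma\le50e^{-LT/13}$, and for all sufficiently small $t\ge0$,
$$\dim_H\Sigma_t\ge n-\gamma,\qquad V(t,\cdot)\notin W^{s,1}_{\rm loc}\quad\text{for }\gamma<s<1.$$
In particular, $V(t,\cdot)\notin BV_{\rm loc}$.
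\end{theorem}

\begin{proof}
If $50e^{-LT/13}\ge1$, use Proposition \ref{T1} with $\pi/2+11\e<LT$. Otherwise use Proposition \ref{T2} with $\e=e^{-LT/13}$. In both cases $\Psi$ has length less than $LT$, and $\gamma=2-d$ satisfies the stated bounds. By a dilation and a translation in $x_3$, we may assume $\cQ=Q\times[0,1]$.

\emph{Step 1. The data.} The shear $G(x)=(x_1,x_2+\eta x_3,x_3)$ has length at most $\eta$. Choose $\eta,t_1>0$ so small that $G\Psi^{-1}$ has length less than $L(T-t_1)$. A stage with constant $L'$ and duration $S$ can be run on any interval longer than $L'S/L$, at a continuous speed which is at most $L/L'$ and vanishes at both ends. In this way we obtain a drift $f$ satisfying (H2), with
$$f_3=0,\qquad f(s,\cdot)=0\ \text{ for }s\le t_1,\qquad\varphi_{t_1,T}=G\Psi^{-1}.$$

Choose orthonormal coordinates in $\R^n$ such that $e_3\in K\subset\{x_1=x_2=0\}$. Extend $f$ by zero components, independently of $x_4,\dots,x_n$. Put
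$$D=\{x_2<\eta x_3\},\qquad g(x)=\frac{20}{t_1}[-x_3]_0^1.$$
Since $e_3\in K$, we have $D-K=\R^n$, and (H1)--(H3) hold with $\delta=1$. A state $x$ at a time $s\le t_1$ ends in $\bar D$ without further impulses exactly when $(x_1,x_2,x_3)\in\Psi(H)$.

\emph{Step 2. The jump.} Let $t\le t_1/2$ and $x_3\in[-2,-1]$. We claim that
\begin{equation}\label{jump}
V(t,x)\le8\ \text{ if }(x_1,x_2)\in P,\qquad V(t,x)\ge10\ \text{ if }(x_1,x_2)\in O.
\end{equation}
In the first case there is $z\in[0,1]$ with $(x_1,x_2,z)\in\Psi(H)$. The single impulse $(z-x_3)e_3$ at time $t$ is admissible and costs at most $8$. There is no running cost afterwards, because $f_3=0$.

In the second case, a control with no impulse in $[t,t_1]$ has running cost at least $10$. A control with two or more impulses has impulse cost at least $10$. Any remaining control has exactly one impulse, made while the drift is still zero. This impulse does not change $(x_1,x_2)\notin\Pi\Psi(H)$, so the control is not admissible. This proves \eqref{jump}.

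By \eqref{F} and \eqref{jump}, $\Sigma_t$ contains $F\times[-2,-1]\times\R^{n-3}$, whose dimension is $d+n-2=n-\gamma$.

\emph{Step 3. Sobolev regularity.} Choose discs $P_0\subset P$ and $O_0\subset O$, and fix $k$. Let $\omega$ run over the $M^k=r^{-kd}$ compositions of $k$ maps $\sigma_i$. Let $Z$ run over $\lfloor r^{-k}\rfloor^{n-2}$ disjoint open cubes of side $r^k$ in $[-2,-1]\times[0,1]^{n-3}$. The sets $\omega Q\times Z$ are disjoint and have diameter $O(r^k)$. By Lemma \ref{subst}(ii) and \eqref{jump},
$$\int_{\omega P_0\times Z}\int_{\omega O_0\times Z}\frac{|V(t,x)-V(t,x')|}{|x-x'|^{n+s}}\,dx\,dx'\ge cr^{k(n-s)},$$
with $c>0$ independent of $k$. The sum over $\omega$ and $Z$ is at least $c'r^{k(\gamma-s)}$, which is unbounded if $s>\gamma$.
\end{proof}

Together with Section 3, this gives the classification.

\begin{corollary}
Let $n\ge2$, let $K\ne\{0\}$ be a closed convex cone, and let $L,T>0$. Let $d^*$ be the supremum of $\dim_H\Sigma_0$ over all problems satisfying {\rm(H1)--(H3)} with these $K,L,T$. Then
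$$d^*>n-1\quad\Longleftrightarrow\quad LT>\pi/2\ \text{ and }\ \dim K\le n-2.$$
In that case,
$$\big(14\sqrt n\,e^{2LT}\big)^{-n-1}\le n-d^*\le50e^{-LT/13}.$$
\end{corollary}

\begin{remark}
The example satisfies every assumption of the continuity theorem of \cite{ZFY} except \eqref{intr}. In particular, $D$ is conic, and $\ell$ is strictly subadditive and independent of $(t,x)$.

One can even confine the failure of \eqref{intr} to an arbitrarily small ball. Restrict attention to initial states with $(x_4,\dots,x_n)\in[0,1]^{n-3}$. The controls used for the upper bound in \eqref{jump} then end in a compact set $Y$. With $\varrho(x)=x_2-\eta x_3$, replace $h=0$ by the Lipschitz function
$$h(x)=(6+1/\eta)\,(\varrho(x)+1)_+\min\{1,\dist(x,Y)\}.$$
For these initial states \eqref{jump} still holds, and so do the conclusions about $\Sigma_t$ and $W^{s,1}_{\rm loc}$. If $x\notin D$ and $\dist(x,Y)\ge1$, the impulse $\eta^{-1}(\varrho(x)+1)e_3$ verifies the inequality in \eqref{intr}. So that inequality fails only on a bounded set. A dilation of the state space, applied to the drift and the costs, shrinks this set and leaves $K,D,L,T$ unchanged.
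\end{remark}

\section{Concluding Remarks}

Under (H1)--(H3) alone, the value function is continuous in the state off a set of positive codimension. For cones of codimension at least two and merely Lipschitz drifts, the guarantee of codimension one lasts exactly up to the horizon $\pi/(2L)$. For long horizons the guaranteed codimension decays exponentially. This limits any extension of the continuity theorem of \cite{ZFY} that dispenses with the intrinsic condition.

We have not determined the exact exponential rate. At $LT=\pi/2$ we proved the dimension bound, but not rectifiability or bounded variation. Our proof of the threshold uses the $C^1$ regularity of $\partial D$, and we do not know whether corners of the target can lower it.

\end{document}
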